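# Version Spaces Without the Training Data: The Cost of Retraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A version space can be represented by its training data, which makes retraction and intersection trivial. This paper asks how much smaller a deterministic representation can be. For parity functions on $n$ variables, $O(n^2)$ bits describe any version space and support update and intersection. For samples of $m\le 2^{n/2}$ examples, with repeats allowed, we determine the cost of retraction up to factors polynomial in $n$. One batch of retractions takes $\sqrt m$ bits. Retraction together with intersection takes $\Omega(m)$ bits, so storing the data is optimal within a factor $O(n)$. The lower bounds are unconditional and are stated for every finite concept class in terms of a spectral parameter. They show that the eluder dimension, the known general lower bound, can be exponentially too small. The $\sqrt m$ upper bound, which does not restrict running time, comes from a general method for removing randomness from a representation.

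## 1 Introduction

A learner that has seen some labeled examples can restrict its attention to the concepts that agree with all of them. Mitchell (1982) called this set the version space and represented it by its boundary sets. Hirsh, Mishra, and Pitt (1997; 2004) proposed keeping just the positive and negative examples, $[P,N]$. They showed that most version-space operations then reduce to the consistency problem. Three operations need no search at all: adding an example, intersecting two version spaces, and retracting an example.

The price is that $[P,N]$ grows with the data, even when the version space stays simple. For update and intersection this is often avoidable, since redundant examples can be discarded. A redundant example may matter again, however, once others are retracted. How much of the data must a representation keep?

Related questions have been studied as *machine unlearning*. Ghazi et al. (2023) gave small schemes for several classes, including parities, in a "ticketed" model that stores extra information with each example. Cherapanamjeri et al. (2025) studied the memory needed to decide consistency after a batch of retractions. Without tickets, they proved a general lower bound in terms of the *eluder dimension*, the largest number of successive examples that can each shrink a version space without emptying it. Radić, Singhal, and Sanyal (2026) give bounds that depend on the learning algorithm. To our knowledge, no class was known to need memory superpolynomial in its eluder dimension and the logarithm of the sample size.

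In this paper we show that parities are such a class, and we find the exact exponents. Parities on $n$ variables have eluder dimension $n$. For samples of at most $m\le 2^{n/2}$ examples, with repeats allowed and running time unrestricted, the bounds are as follows.

| Operations supported | Bits |
|---|---|
| Update and intersection (standard) | $O(n^2)$ |
| One batch of retractions, randomized (standard) | $O(n^2)$ |
| One batch of retractions, deterministic | $\Omega(\sqrt m)$ and $\sqrt m\,n^{O(1)}$ |
| Intersection and retraction, deterministic | $\Omega(m)$ and $O(mn)$ |

The last upper bound is $[P,N]$ itself. Thus $[P,N]$ is nearly optimal for the operations that Hirsh, Mishra, and Pitt consider, even for a class in which $n+1$ examples always determine the version space.

The idea of the lower bounds is simple. Suppose two samples have the same representation, and we retract the examples they share. No concept can then be right on everything left of one sample and wrong on something left of the other. Each concept therefore defines a partial order on samples, and the equal-sized samples with a given representation form an antichain in all these orders at once. An antichain in one order can be large. We show that a common antichain in many uncorrelated orders is exponentially small.

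We first treat one batch of retractions (Section 3). We then combine retraction with the other operations (Section 4), and finish with parities and the eluder dimension (Section 5).

## 2 Definitions and Notation

Let $X$ be a finite set of examples and $C\subseteq 2^X$ a concept class. A *sample* $S=[P,N]$ is a multiset of labeled examples, and $C_S$ is the set of concepts consistent with it. The version space has *collapsed* if $C_S=\emptyset$. Samples are added and subtracted as multisets, so $C_{S+S'}=C_S\cap C_{S'}$. A retraction removes one copy of an example that is present. Logarithms are to base 2.

We ask a representation to determine the version space. With time unrestricted, this is the same as asking it to classify examples as $+$, $-$, or $?$ and to report collapse. Indeed, a concept lies in a nonempty version space exactly when it agrees with every unanimous label.

**Definition 2.1** An $s$-bit *batch representation* of capacity $m$ is a pair of functions Enc and Dec, where Enc has at most $2^s$ values and
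$$\mathrm{Dec}(\mathrm{Enc}(S),U)=C_{S-U}$$
whenever $U\subseteq S$ and $|S|\le m$. In a *randomized* batch representation, the two functions share a random string, and the equation holds with probability at least $2/3$ for each fixed $S$ and $U$.

Representations are deterministic unless we say otherwise.

**Definition 2.2** An $s$-bit *incremental representation* of capacity $m$ has at most $2^s$ states, each of which *represents* some samples of size at most $m$. Every such sample is represented by at least one state, and samples represented by the same state have the same version space. The representation supports

- *update* if some function maps any state representing $S$, where $|S|<m$, and any labeled example $z$ to a state representing $S+z$;
- *retraction* if some function maps any state representing $S$ and any $z\in S$ to a state representing $S-z$;
- *intersection* if some function maps any two states representing $S$ and $S'$, where $|S|+|S'|\le m$, to a state representing $S+S'$.

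A sample may have many states, so the state may depend on the history of operations.

Fix distinct examples $x_1,\dots,x_d$. We identify $A\in\mathbb N^d$ with the sample containing $A_i$ negative copies of $x_i$. For a concept $c$, let $\chi_i(c)=+1$ if $x_i\notin c$ and $\chi_i(c)=-1$ if $x_i\in c$. For $A,B\in\mathbb Z^d$, write
$$A\le_c B\quad\text{if}\quad \chi_i(c)(B_i-A_i)\ge 0\ \text{ for all } i.$$

**Definition 2.3** The examples $x_1,\dots,x_d$ are *$\beta$-spread*, where $\beta>0$, if for some distribution on $C$ every eigenvalue of the matrix $(\mathbb E_c[\chi_i\chi_j])_{i,j}$ is at most $d/\beta^2$.

The diagonal entries are 1, so $\beta\le\sqrt d$. For the uniform distribution on $C$, the best $\beta$ is the quantity in Forster's (2002) lower bound on sign-rank. We use only the following consequence of the definition. For any vectors $y_1,\dots,y_d$ in a Euclidean space,
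$$\mathbb E_c\Big\|\sum_i\chi_i y_i\Big\|^2\le \frac d{\beta^2}\sum_i\|y_i\|^2. \tag{1}$$

## 3 Retraction and Representation Size

We begin with a bound on common antichains. Its proof is in the spirit of eigenvalue bounds for independent sets (Lovász 1979) and of Proctor's (1982) use of raising and lowering operators in Sperner theory.

**Proposition 3.1** Let $x_1,\dots,x_d$ be $\beta$-spread. Suppose $\mathcal A\subseteq\{0,1\}^d$ contains no distinct $A,B$ with $A\le_c B$, for any $c\in C$. Then $|\mathcal A|\le 2e^{-\beta}\,2^d$.

**Proof:** Give the real functions on $\{0,1\}^d$ the inner product $\langle f,g\rangle=2^{-d}\sum_A f(A)g(A)$. Let $f$ be the indicator of $\mathcal A$, and let $\alpha=\langle f,f\rangle$ be its density. Put
$$F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
and let $F_i$ and $J_i$ denote these matrices acting on coordinate $i$.

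Set $\theta=\beta/d\le1$ and define $a$ by $\sinh 2a=\tan\theta$. Then $\cosh 2a=\sec\theta$ and $2a=\int_0^\theta\sec t\,dt\ge\theta$. Since $F^2=I$, $J^2=-I$, and $FJ=-JF$,
$$e^{aF}e^{\pm\theta J}e^{aF}=\cos\theta\,e^{2aF}\pm\sin\theta\,J=I+\sin\theta\,(F\pm J).$$
This matrix has ones on the diagonal. It is upper triangular for the plus sign and lower triangular for the minus sign.

For a concept $c$, let $M_c$ be the tensor product of these matrices, with sign $\chi_i(c)$ in coordinate $i$. Its diagonal entries are 1, and its $(A,B)$ entry vanishes unless $A\le_c B$. The hypothesis on $\mathcal A$ therefore gives $\langle f,M_cf\rangle=\alpha$.

Let $g=e^{a\sum_iF_i}f$ and $J_c=\sum_i\chi_i(c)J_i$, so that $\langle f,M_cf\rangle=\langle g,e^{\theta J_c}g\rangle$. Because $J_c$ is skew-symmetric, $e^{tJ_c}$ is orthogonal, and the curve $t\mapsto e^{tJ_c}g$ has constant speed $\|J_cg\|$. Hence
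$$\alpha=\|g\|^2-\tfrac12\|g-e^{\theta J_c}g\|^2\ge\|g\|^2-\tfrac12\theta^2\|J_cg\|^2.$$

Now average over $c$. Each $J_i$ is orthogonal, so (1) gives $\mathbb E_c\|J_cg\|^2\le\|g\|^2/\theta^2$. Thus $\alpha\ge\|g\|^2/2$. The mean of $g$ is $e^{ad}\alpha$, so $\|g\|^2\ge e^{2ad}\alpha^2\ge e^\beta\alpha^2$. Together these give $\alpha\le2e^{-\beta}$. ∎

**Theorem 3.1** If $C$ has $d$ examples that are $\beta$-spread, then every batch representation of capacity at least $d$ uses
$$s\ge\beta-\log(2d+2)$$
bits. This holds even if samples contain only negative examples and no repeats.

**Proof:** Partition $\{0,1\}^d$ by the pair $(\mathrm{Enc}(A),|A|)$. There are at most $2^s(d+1)$ parts.

Suppose one part contains distinct $A,B$ with $A\le_cB$, and retract $U=A\cap B$. Every example of $B-U$ lies outside $c$, so $c\in C_{B-U}$. Every example of $A-U$ lies in $c$, and $A-U$ is nonempty because $|A|=|B|$. So $c\notin C_{A-U}$. But Dec receives the same input in both cases, a contradiction.

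Proposition 3.1 therefore applies to every part, and $1\le 2^s(d+1)\cdot2e^{-\beta}$. ∎

Since $\beta\le\sqrt d$, this bound never exceeds the square root of the capacity. The next theorem explains why: whenever randomization makes retraction cheap, about $\sqrt m$ bits suffice without it.

The proof combines repeated halving (see Matoušek 1999) with a sparse test at each level, as in $\ell_0$-sampling (Jowhari, Sağlam, and Tardos 2011). Ben-Eliezer, Eden, and Onak (2022) use a related split into dense and sparse cases. The point here is that the decoder can check whether the *retracted* examples are evenly halved.

**Theorem 3.2** Suppose $C$ has a randomized batch representation of capacity $m$ with $R\ge1$ bits. Then it has a deterministic one with $O(R\sqrt m\,\ell^{5/2})$ bits, where $\ell=\log(2m|C||X|)$.

**Proof:** In any sample, name the copies of a labeled example $z$ as $(z,1),(z,2),\dots$. If $U\subseteq S$, every name in $U$ is then a name in $S$. Let $\mathrm{err}_c(S)$ be the multiset of examples in $S$ that $c$ misclassifies. Put
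$$L=\lceil\log 8m\rceil,\qquad \Delta=\Big\lceil\sqrt{2m\ln(16L|C|)}\,\Big\rceil,$$
and let $r$ be the least odd integer with $r\ge18\ln\big(4L|C|(m+1)^{2\Delta}\big)$.

Let $T_0$ be the set of all possible names. Obtain $T_{j+1}$ from $T_j$ by keeping each name independently with probability $1/2$. Write $S_j$ for the part of $S$ whose names lie in $T_j$, and similarly $U_j$. A *seed* consists of $T_1,\dots,T_L$ and $r$ independent random strings for the given representation, one for each of $r$ runs.

Call a seed *good* for $S$ if the following hold.

1. $S_L$ is empty.
2. For every $c$ and $j<L$, the counts $a_j=|\mathrm{err}_c(S_j)|$ satisfy $|a_j-2a_{j+1}|\le\Delta$.
3. For every $c$, every $j<L$, and every $Y\subseteq\mathrm{err}_c(S_j)$ with $|Y|\le2\Delta$, most of the $r$ runs are correct on the sample $S_j$ with retraction $\mathrm{err}_c(S_j)-Y$.

Condition 1 fails with probability at most $m2^{-L}\le1/8$. Given $T_j$, the quantity $a_j-2a_{j+1}$ is a sum of at most $m$ independent random signs. By Hoeffding's inequality, condition 2 fails with probability at most $2L|C|e^{-\Delta^2/(2m)}\le1/8$. Likewise, condition 3 fails with probability at most $L|C|(m+1)^{2\Delta}e^{-r/18}\le1/4$. So a random seed is good for $S$ with probability at least $1/2$.

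There are at most $(2|X|+1)^m$ samples. By a union bound, as in Newman (1991), some fixed list of $\lceil m\log(2|X|+1)\rceil+1$ seeds contains a good seed for every sample.

The encoder stores the index of a good seed and the $r$ encodings of each of $S_0,\dots,S_{L-1}$. This takes $LrR+O(\ell)=O(R\sqrt m\,\ell^{5/2})$ bits.

Given $U$, the decoder examines each concept $c$ and computes $b_j=|\mathrm{err}_c(U_j)|$. It accepts $c$ if two tests pass for every $j<L$:

- $|b_j-2b_{j+1}|\le\Delta$;
- most runs on $S_j$, with retraction $\mathrm{err}_c(U_j)$, return a set containing $c$.

Suppose $c\in C_{S-U}$. Then $U$ contains every copy in $S$ of every example that $c$ misclassifies, so $\mathrm{err}_c(U_j)=\mathrm{err}_c(S_j)$ for all $j$. Both tests pass, by conditions 2 and 3.

Suppose $c\notin C_{S-U}$. Then $a_0>b_0$, while $a_L=b_L=0$. Choose $j$ with $a_j>b_j$ and $a_{j+1}=b_{j+1}$. If the first test passes at level $j$, then
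$$0<a_j-b_j=(a_j-2a_{j+1})-(b_j-2b_{j+1})\le2\Delta.$$
Condition 3 now applies to the nonempty multiset $Y=\mathrm{err}_c(S_j)-\mathrm{err}_c(U_j)$, and the second test fails. So the decoder accepts exactly the concepts in $C_{S-U}$. ∎

## 4 Combining Version-Space Operations

We now turn to incremental representations and consider the operations in pairs.

**Update and Intersection:** Let $h$ be the eluder dimension of $C$. Scan a sample, keeping an example only if it shrinks the current version space. At most $h+1$ examples are kept, and they induce the same version space. To update or intersect, concatenate and scan again. This familiar representation uses $O((h+1)\log(2|X|+1))$ bits at every capacity.

**Intersection and Retraction:** The samples in Theorem 3.1 are large because they share many examples. With intersection available, we can work with their differences alone.

Fix an $s$-bit representation of capacity $m$ supporting both operations. Append the sample size to each state. There are now at most $K=2^s(m+1)$ states, and samples sharing a state have equal size. For $v\in\mathbb Z^d$, let $v^+$ and $v^-$ be its positive and negative parts, and let $|v|=\sum_i|v_i|$. Define
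$$\Lambda=\{v:\text{some state represents both }v^+\text{ and }v^-\},\qquad \Omega=\{v:|v|\le m/4\}.$$

Sets of confusable differences also underlie reductions from streaming algorithms to linear sketches (Ganguly 2008; Li, Nguyen, and Woodruff 2014). Those reductions can fail when intermediate inputs are bounded (Kallaugher and Price 2020), as ours are. We need only that $\Lambda$ behaves like a lattice near the origin.

**Proposition 4.1**

1. If $v\in\Lambda$ and $0\le_c v$ for some $c\in C$, then $v=0$.
2. The relation $v-w\in\Lambda$ is an equivalence relation on $\Omega$ with at most $K^2$ classes.

**Proof:** For part 1, $c$ is consistent with $v^+$, and hence with $v^-$. It misclassifies every example of $v^-$, so $v^-=0$. The two parts have equal size, so $v=0$.

For part 2, clearly $0\in\Lambda=-\Lambda$. If one state represents $A$ and $B$, then retracting their common examples shows that $A-B\in\Lambda$. We also have
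$$v,w\in\Lambda\ \text{ and }\ |v|+|w|\le m\quad\Longrightarrow\quad v+w\in\Lambda, \tag{2}$$
because intersecting the states for $v$ and $w$ gives a state representing both $v^++w^+$ and $v^-+w^-$. Differences of points in $\Omega$ have size at most $m/2$, so (2) gives transitivity.

Finally, choose one state for each sample, and assign to $v\in\Omega$ the pair of states chosen for $v^+$ and $v^-$. If $v$ and $w$ receive the same pair, then $v^+-w^+$ and $w^--v^-$ lie in $\Lambda$. By (2), so does $v-w$. ∎

**Theorem 4.1** If $C$ has $\beta$-spread examples, then every incremental representation of capacity $m$ that supports intersection and retraction uses
$$s\ge\min\{\beta/2,\ m/40\}-\log(2m+2)$$
bits.

**Proof:** Let $x_1,\dots,x_d$ be the examples, and let $k=\min\{\beta/2,m/40\}$. We may assume $k\ge1$. We will move a random vector from below 0 to above 0 in some order $\le_c$, while barely changing the distribution of its equivalence class.

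For finite signed measures $\mu,\nu$ on $\mathbb Z^d$, define
$$Q(\mu,\nu)=\sum_{v-w\in\Lambda}\mu(v)\nu(w).$$
Let $\Pi\mu$ be the Euclidean vector listing the mass that $\mu$ gives to each equivalence class of $\Omega$. Then $\langle\Pi\mu,\Pi\nu\rangle$ is the same sum restricted to $v,w\in\Omega$. It is thus at most $Q(\mu,\nu)$ when $\mu$ and $\nu$ are nonnegative. In general,
$$\big|Q(\mu,\mu)-\|\Pi\mu\|^2\big|\le 2\sum_v|\mu(v)|\sum_{v\notin\Omega}|\mu(v)|. \tag{3}$$

For a concept $c$ and $t\in[-1,1]$, let $\mu_t$ be the distribution of $(Y_i-Y_i')_{i\le d}$. Here $Y_i$ and $Y_i'$ are independent Poisson variables with means
$$\frac k{2d}(1+t\chi_i)\quad\text{and}\quad\frac k{2d}(1-t\chi_i).$$
Note that $\mu_0$ does not depend on $c$. The sum of all $2d$ variables is Poisson with mean $k$. By the exponential Markov inequality, it exceeds $m/4-1$ with probability
$$\eta\le e^{(e-1)k-m/4+1}\le e^{-7k}.$$
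So $\mu_t$, and each shift of it by a unit vector, has mass at most $\eta$ outside $\Omega$.

If $v,w$ are drawn independently from $\mu_t$, each coordinate of $v-w$ is a difference of independent Poisson variables with mean $k/d$. *The distribution of $v-w$ is therefore independent of $t$ and $c$.* In particular, so is $p=Q(\mu_t,\mu_t)$.

Put $\gamma_t=\Pi\mu_t$. We bound $\|\gamma_1-\gamma_{-1}\|$ from both sides.

For the lower bound, draw $v$ from $\mu_1$ and $w$ independently from $\mu_{-1}$. Then $w\le_c0\le_cv$. By Proposition 4.1, $v-w\in\Lambda$ only if $v=w=0$. Hence $Q(\mu_1,\mu_{-1})=e^{-2k}$, and (3) gives
$$\|\gamma_1-\gamma_{-1}\|^2\ge2p-4\eta-2e^{-2k}. \tag{4}$$

For the upper bound, let $\delta_i^+$ and $\delta_i^-$ be the point masses at the $i$th unit vector and its negative. Differentiating the Poisson probabilities gives
$$\frac{d}{dt}\mu_t=\kappa*\mu_t,\qquad\text{where }\ \kappa=\frac k{2d}\sum_i\chi_i(\delta_i^+-\delta_i^-).$$
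The signed measure $\kappa*\mu_t$ has absolute mass at most $k$, of which at most $k\eta$ lies outside $\Omega$. Moreover, $Q(\kappa*\mu_t,\kappa*\mu_t)$ depends on $\mu_t$ only through the distribution of the difference of two independent draws. It is therefore independent of $t$. Applying (3) at $t$ and at 0 yields
$$\|\gamma_t'\|^2\le\|\gamma_0'\|^2+4k^2\eta.$$

Now $\gamma_0'=\frac k{2d}\sum_i\chi_iy_i$, where $y_i=\Pi(\delta_i^+*\mu_0)-\Pi(\delta_i^-*\mu_0)$ does not depend on $c$. Shifting both arguments equally leaves $Q$ unchanged, so each of the two terms of $y_i$ has squared norm at most $p$. Thus $\|y_i\|^2\le4p$, and (1) gives
$$\mathbb E_c\|\gamma_0'\|^2\le k^2p/\beta^2\le p/4.$$
Fix $c$ with $\|\gamma_0'\|^2\le p/4$. Integrating over $[-1,1]$,
$$\|\gamma_1-\gamma_{-1}\|^2\le p+16k^2\eta. \tag{5}$$

Together, (4) and (5) give $p\le2e^{-2k}+20k^2e^{-7k}\le3e^{-2k}$. On the other hand, $\gamma_0$ has at most $K^2$ entries, and they sum to at least $1-\eta$. So
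$$p\ge\|\gamma_0\|^2\ge(1-\eta)^2/K^2\ge3/(4K^2).$$
Hence $2^s(m+1)=K\ge e^k/2$, which proves the theorem. ∎

**Update and Retraction:** Intersection was used only to prove (2). Suppose instead that the representation supports update and retraction, and that each sample has exactly one state, as with $[P,N]$. Adding the same examples to two samples with the same state again gives samples with the same state. So for $v,w$ as in (2), the samples $v^++w^+$, $v^-+w^+$, and $v^-+w^-$ share a state, and Theorem 4.1 still holds.

If the state may depend on history and intersection is not supported, Theorem 3.1 still applies, since a batch can be retracted one example at a time. We do not know whether the bound of Theorem 4.1 holds in that case.

## 5 Example Concept Classes

We now apply these results to parities, and then compare them with the eluder dimension.

**Parities:** Let $X=\mathbb F_2^n$, with one concept $\{x:a\cdot x=1\}$ for each $a\in\mathbb F_2^n$. A labeled example is a linear equation in $a$. An example that shrinks a version space without collapsing it halves it, so the eluder dimension is $n$. Update and intersection therefore take $O(n^2)$ bits.

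**Theorem 5.1** For parities on $n$ variables:

1. There is a randomized batch representation with $O(n^2)$ bits at every capacity.
2. For capacity $m\le2^n$, the smallest deterministic batch representation uses at least $\sqrt m-\log(2m+2)$ bits and at most $O(\sqrt m\,n^{9/2})$ bits.
3. For capacity $m\le2^{n/2}$, every deterministic representation supporting intersection and retraction uses at least $m/40-\log(2m+2)$ bits.

**Proof:** Part 1 is the usual random linear sketch. Name the copies of examples as in Theorem 3.2, and let the random string specify $n+2$ independent, uniformly random sets of names. For each set, store the sum over $\mathbb F_2$ of the equations in $S$ whose names it contains.

The decoder subtracts the corresponding sums for $U$. This leaves $n+2$ independent random sums of the equations in $S-U$, and the decoder returns their solution set. Every concept in $C_{S-U}$ is a solution. Any other concept is a solution with probability $2^{-n-2}$, so the error probability is at most $1/4$. Theorem 3.2 now gives the upper bound in part 2.

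For uniform $a$ and distinct $x_i,x_j$, we have $\mathbb E[\chi_i\chi_j]=\mathbb E(-1)^{a\cdot(x_i+x_j)}=0$. Any $d$ distinct examples are therefore $\sqrt d$-spread. Apply Theorem 3.1 with $d=m$ and Theorem 4.1 with $d=2^n$. ∎

Both lower bounds use only negative examples, all of which agree with $a=0$. They hold, therefore, even for noise-free data whose version space never collapses. Parts 1 and 2 also show that the exponent $1/2$ in Theorem 3.2 is optimal.

**When Only Collapse Is Tested:** Cherapanamjeri et al. (2025) require the decoder to report only whether $C_{S-U}$ is empty. For parities, the batch lower bound survives this weakening.

Let $2n<m\le2^n$, and choose $d=m-2n$ distinct examples that are not unit vectors. In the proof of Theorem 3.1, add to every sample each unit vector with both labels. Add to $U$ the $n$ of these labeled examples that $c$ misclassifies. The other $n$ exclude every concept but $c$, so exactly one of the two remaining samples is consistent. This gives
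$$s\ge\sqrt{m-2n}-\log(2m+2).$$
The argument also works if samples are lists and retractions specify positions. Put $x_i$ in position $i$ when it is present, and a negative copy of the zero vector otherwise.

**Very Large Samples:** The linear bound in Theorem 5.1 does not extend to $m=2^n$. This follows from the tensoring method used for upper bounds on the sign-rank of Hadamard matrices.

Split $\mathbb F_2^3$ into two halves, with $\sigma(x)=1$ on points of Hamming weight at most 1 and $\sigma(x)=-1$ on the rest. Neither half is an affine plane, since its points do not sum to zero. So every nonempty solution set $W$ of one linear equation meets both halves. Give each $x\in W$ a weight equal to the number of points of $W$ in the other half, and give points outside $W$ weight zero.

This weight function is positive exactly on $W$ and is orthogonal to $\sigma$. It therefore lies in the span of the seven functions $\mathbf 1_x-\sigma(x)\mathbf 1_0$ with $x\ne0$.

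For $n=3r$, each set $\{x:a\cdot x=b\}$ is a union of products $W_1\times\dots\times W_r$. Adding the product weights gives a function that is positive on this set and zero elsewhere. All these functions lie in the span of $7^r$ fixed functions with values in $\{0,\pm1\}$.

Store the sums of those $7^r$ functions over $P$ and over $N$. The sums determine a positively weighted error count for every parity, and hence the version space. They support all three operations in $O(7^{n/3}\log m)$ bits, which is $O(m^{0.94})$ at $m=2^n$.

**Classes of Small Eluder Dimension:** A class of eluder dimension $h$ has at most $2^h$ concepts (Hanneke 2024). To see this, repeatedly choose an example on which the version space disagrees, and give it the majority label. One error counter per concept therefore supports all three operations in $2^h\lceil\log(m+1)\rceil$ bits.

For parities, $h=n$, and at capacity $m=2^h$ a single batch of retractions already requires $2^{h/2}-h-2$ bits. At this capacity, the worst-case memory for deterministic retraction over classes of eluder dimension $h$ is thus $2^{\Theta(h)}$. We do not know whether some class forces a comparable gap for randomized representations.
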